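# Recurrent Averaging Inequalities with Arbitrary Weights and Delays: Necessary and Sufficient Conditions for Convergence and Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent averaging inequality (RAI) lets each of finitely many agents choose any value not exceeding a weighted average of earlier values in the network. Proskurnikov, Calafiore and Cao proved that all solutions of a time-varying RAI converge, possibly to $-\infty$, under self-influence, uniformly positive weights, reciprocity and bounded delays. We give necessary and sufficient conditions for convergence and for consensus that need none of these assumptions. The conditions concern the weights of cuts in a space-time graph and involve no matrix products. If each agent puts a uniformly positive weight on its own current value, they reduce to two requirements: approximate reciprocity, and a bound on the total weight of the messages in transit. The delays themselves may be unbounded. As an application, we characterize the deterministic stochastic chains of class $\mathcal P^*$ without assuming strong aperiodicity.

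**Keywords:** averaging inequality, consensus, unbounded delay, cut-balance, multi-agent control

## 1. Introduction

Iterative averaging $x(k+1)=W(k)x(k)$, with row-stochastic matrices $W(k)$, underlies many models of opinion formation and algorithms of multi-agent coordination. One family of convergence criteria for it rests on *reciprocity*: a group that influences the other agents must be influenced by them to a comparable extent. Examples are cut-balance (Hendrickx and Tsitsiklis, 2013; Touri and Nedić, 2014), its non-instantaneous versions (Martin and Hendrickx, 2016; Xia et al., 2019) and approximate reciprocity (Parasnis et al., 2022).

Often the quantity of interest, such as the modulus of an opinion or the distance to a fixed point, obeys only the *recurrent averaging inequality*
$$x(k+1)\le W(k)x(k).\tag{1}$$
Proskurnikov, Calafiore and Cao (2020) developed a theory of these inequalities and used it to analyze several algorithms in a common way. Their criterion is exact for a constant matrix. For time-varying weights, with or without delays, their conditions for convergence are sufficient conditions.

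### 1.1. Averaging inequalities with memory

We consider the inequalities
$$x_i(k+1)\le\sum_{j=1}^n\sum_{s=-\tau}^{k}w_{ij}(k,s)\,x_j(s),\qquad i=1,\dots,n,\quad k\ge0.\tag{2}$$
The integer $\tau\ge0$ is the length of the initial history. The only standing assumptions are $w_{ij}(k,s)\ge0$ and $\sum_{j,s}w_{ij}(k,s)=1$. This form includes (1) and the delayed RAI
$$x_i(k+1)\le\sum_{j=1}^n w_{ij}(k)\,x_j(k-d_{ij}(k)),\qquad 0\le d_{ij}(k)\le k+\tau.\tag{3}$$

### 1.2. Contribution and paper organization

We determine exactly when (2) is convergent and when it establishes consensus.

- The residuals of all bounded solutions vanish if and only if the weights satisfy a *space-time balance* inequality. In that case every bounded solution has finite total variation, with an explicit bound (Theorem 1).
- Balance, together with a condition on the sets that receive finite influence, is necessary and sufficient for convergence. A similar criterion holds for consensus (Theorem 2).
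- Under self-influence, convergence is equivalent to approximate reciprocity together with bounded weight in transit (Theorem 3). In particular, the reciprocity assumption of Proskurnikov et al. (2020) is necessary under their other assumptions.

Section 2 fixes the notation, and Section 3 reviews the closest earlier results. Section 4 states the new criteria, and Section 5 applies them. Section 6 proves Theorems 1–3, and Section 7 concludes.

## 2. Preliminaries and notation

We write $[m:n]=\{m,\dots,n\}$ and $a^+=\max(a,0)$. The vector of ones is $\mathbf 1$, and $\mathbf e_j$ is the $j$th coordinate vector. A *cut* $(I,J)$ is a partition of $[1:n]$ into two non-empty sets. Put
$$w_{ij}(k)=\sum_s w_{ij}(k,s),\qquad \mathbf w_{I,J}(k_0:k_1)=\sum_{k=k_0}^{k_1}\sum_{i\in I,\,j\in J}w_{ij}(k).$$
The *persistent graph* $\mathcal G_p$ on $[1:n]$ has an arc $j\to i$ when $\sum_kw_{ij}(k)=\infty$.

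**Definition 1.** The RAI (2) is *convergent* if, for every real solution, all limits $\bar x_i=\lim_kx_i(k)$ exist in $[-\infty,\infty)$. It *establishes consensus* if, in addition, $\bar x_1=\dots=\bar x_n$ for every solution. The *residual* $\Delta_i(k)\ge0$ is the right-hand side of (2) minus its left-hand side.

An *event* is a pair $(i,k)$ with $i\in[1:n]$ and time $k\ge-\tau$. It is *initial* if $k\le0$. Let $V$ be the set of all events and $V_T$ the finite set of events with time at most $T$. Define
$$p\big((i,k+1),(j,s)\big)=w_{ij}(k,s)\qquad(k\ge0,\ s\le k),$$
and let $p=0$ on all other pairs. The *space-time graph* has an arc $u\to v$, with tail $u$, head $v$ and weight $p(v,u)$, whenever $p(v,u)>0$. A solution of (2) is a function on $V$ with $x(v)\le\sum_up(v,u)x(u)$ at every non-initial event $v$.

For $A,B,S\subseteq V$, put
$$p(A,B)=\sum_{v\in A,\,u\in B}p(v,u),\qquad \operatorname{In}(S)=p(S,S^c),\qquad\operatorname{Out}(S)=p(S^c,S).$$
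Thus $\operatorname{In}(S)$ and $\operatorname{Out}(S)$ are the total weights of the arcs entering and leaving $S$. The sections of $S$ are $S_k=\{i:(i,k)\in S\}$.

The *total variation* of $x:V\to\mathbb R$ is
$$\operatorname{Var}(x)=\sum_{v,u}p(v,u)|x(v)-x(u)|=\int_{\mathbb R}\big[\operatorname{In}(\{x>\theta\})+\operatorname{Out}(\{x>\theta\})\big]\,d\theta.\tag{4}$$
The second equality holds because $|a-b|$ is the measure of the set of levels separating $a$ from $b$.

**Proposition 1.** *Let $x$ solve (2). Then $x$ is bounded from above, $\max(x,c)$ is a bounded solution for each $c\in\mathbb R$, and $\sum_{i,k}\Delta_i(k)\le\operatorname{Var}(x)$.*

*Proof.* By induction on time, $x\le\max_{V_0}x$. At a non-initial $v$, the average $\sum_up(v,u)\max(x(u),c)$ is at least $x(v)$ and at least $c$. Finally, the residual at $v$ equals $\sum_up(v,u)(x(u)-x(v))$. ∎

## 3. Known convergence criteria

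The results of this section serve for comparison and are not used in our proofs. Most of them require the following assumption, which we impose only where we say so.

**Assumption 1 (Self-influence).** There is $\eta>0$ such that $w_{ii}(k,k)\ge\eta$ for all $i,k$. For (3), we take this to mean $w_{ii}(k)\ge\eta$ and $d_{ii}(k)=0$.

### 3.1. Sufficient conditions for inequalities

Let $a_{I,J}(k_0:k_1)$ count the triples $(i,j,k)\in I\times J\times[k_0:k_1]$ with $w_{ij}(k)>0$. The reciprocity assumption of Proskurnikov et al. (2020) asks for integers $M\ge1$ and $T\ge0$ such that, for all cuts and time windows,
$$a_{I,J}(k_0:k_1)\ge M\ \Longrightarrow\ a_{J,I}(k_0:k_1+T)\ge1.\tag{5}$$
We count an arc each time it appears, as their proof does. Counting only distinct arcs would make (5) vacuous for $M>n^2$.

**Theorem A** (Proskurnikov et al., 2020, Theorems 3–5). *Under Assumption 1, the RAI (3) is convergent in each of the following cases:*

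1. *the delays are bounded, $w_{ij}(k)\in\{0\}\cup[\eta,1]$, and (5) holds;*
2. *there are no delays, and $\mathbf w_{I,J}(k:k)\le C\,\mathbf w_{J,I}(k:k)$ for some $C$, all cuts and all $k$.*

*The limits then coincide within each strong component of $\mathcal G_p$. The residual of a bounded component vanishes in case 1 and is summable in case 2.*

They also extend the consensus criterion of case 2 to cut-balance over windows of fixed length. In continuous time, Proskurnikov and Calafiore (2020) treat inequalities with bounded delays under non-instantaneous type-symmetry or repeated strong connectivity. They leave open whether the trajectories have finite length.

### 3.2. Equations and the class $\mathcal P^*$

A sequence $\{W(k)\}$ is of *class $\mathcal P^*$* (Touri and Nedić, 2014) if there are stochastic vectors $\pi(k)$ with $\pi(k+1)^\top W(k)=\pi(k)^\top$ and $\inf_{i,k}\pi_i(k)>0$. Within this class, Bolouki and Malhamé (2016) characterize consensus for the equations through flows across time-varying cuts. Their proof uses the decomposition-separation theorem of Sonin (1996).

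The weights are *approximately reciprocal* if there are $C_0,\beta_0>0$ such that
$$\mathbf w_{J,I}(k_0:k_1)\le C_0\,\mathbf w_{I,J}(k_0:k_1)+\beta_0\qquad\text{for all cuts and all }k_1\ge k_0\ge0.\tag{6}$$

**Theorem B** (Parasnis et al., 2022, Theorem 1). *A sequence of stochastic matrices with uniformly positive diagonal entries (a "strongly aperiodic" chain) is of class $\mathcal P^*$ if and only if (6) holds.*

For the undelayed RAI with self-influence, sufficiency of (6) can be deduced from these works, since $\pi(k)^\top x(k)$ is non-increasing. Our contribution lies in necessity, in arbitrary delays, and in the removal of self-influence.

## 4. New results: exact criteria for RAIs

The three theorems of this section are proved in Section 6.

### 4.1. Space-time balance and residuals

**Definition 2.** The weights are *$(C,\beta)$-balanced*, where $C\ge1$ and $\beta>0$, if
$$\operatorname{Out}(S)\le C\operatorname{In}(S)+\beta\qquad\text{for every finite }S\subset V.\tag{7}$$
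They are *balanced* if this holds for some $C$ and $\beta$.

In (7), both the membership and the size of the group $S_k$ may change with time.

**Theorem 1.** *For the RAI (2), the following are equivalent:*

1. *the weights are balanced;*
2. *every bounded solution has finite total variation;*
3. *every bounded solution satisfies $\Delta_i(k)\to0$ for all $i$.*

*If the weights are $(C,\beta)$-balanced, then every bounded solution obeys*
$$\operatorname{Var}(x)\le12\,(4C)^{5\beta}\,(\sup x-\inf x).\tag{8}$$
*In that case, $\sum_k\Delta_i(k)<\infty$ for every bounded component $x_i$ of any solution.*

### 4.2. The general case: convergence and consensus

**Definition 3.** A set $S\subseteq V$ is *almost closed* if $\operatorname{In}(S)<\infty$. It *settles at* $I\subseteq[1:n]$ if $S_k=I$ for all large $k$.

Without delays, almost closed sets are the "independent jets" of Bolouki and Malhamé (2016). The following is our main result.

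**Theorem 2.** *Consider the RAI (2).*

1. *It is convergent if and only if the weights are balanced and every almost closed set settles.*
2. *If it is convergent, then $\bar x_i=\bar x_j$ for all solutions if and only if no almost closed set settles at a set containing exactly one of $i,j$.*
3. *It establishes consensus if and only if the weights are balanced and every almost closed set is finite or has a finite complement.*

Neither condition in statement 1 implies the other. Two agents that swap their values at each step have balanced weights, but the events visited by one of the values form an almost closed set that does not settle. For the constant matrix with rows $(1,0)$ and $(\frac12,\frac12)$, all almost closed sets settle, but the sets $\{1\}\times[0:T]$ violate (7) for large $T$.

### 4.3. The case of self-influence: reciprocity and bounded load

Define the *load* at time $t\ge0$ by
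$$L(t)=\operatorname{Out}(V_t)=\sum_{k\ge t}\ \sum_{s\le t}\ \sum_{i,j}w_{ij}(k,s).$$
It is the total weight of the messages sent by time $t$ and used for values after time $t$. Delays bounded by $d_*$ give $L(t)\le n(d_*+1)$. The load is also bounded when boundedly many messages are in transit at any time, however long they travel.

**Theorem 3.** *Let Assumption 1 hold. The RAI (2) is convergent if and only if (6) holds and*
$$\sup_{t\ge0}L(t)<\infty.\tag{9}$$
*In this case:*

1. *no arc of $\mathcal G_p$ joins different strong components, and $\bar x_i=\bar x_j$ for all solutions if and only if $i$ and $j$ lie in the same component;*
2. *if $x_i$ is bounded, then $\sum_k\Delta_i(k)<\infty$ and $\sum_k|x_i(k+1)-x_i(k)|<\infty$.*

*The RAI establishes consensus if and only if (6) and (9) hold and $\mathcal G_p$ is strongly connected.*

Thus, under self-influence, bounded communication delays affect neither convergence nor consensus of an RAI. Statement 2 answers the discrete-time analogue of the finite-length question mentioned in Section 3.1.

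### 4.4. The balance condition: discussion

#### 4.4.1. Relation to earlier reciprocity conditions

Cut-balance, whether instantaneous or over windows of fixed length, gives (6) by summation. Together with the next corollary, this shows that Theorem 3 contains Theorem A.

**Corollary 1.** *Let Assumption 1 hold, let the delays be bounded, and let $w_{ij}(k)\in\{0\}\cup[\eta,1]$. Then (3) is convergent if and only if (5) holds for some $M,T$.*

*Proof.* It suffices to show that (5) and (6) are equivalent. Under (6), choose $M>\beta_0/\eta$. Then $a_{I,J}\ge M$ on a window gives $\mathbf w_{I,J}>\beta_0$, and hence $\mathbf w_{J,I}>0$ on that window. So (5) holds with $T=0$.

Conversely, assume (5) and put $M'=M+nT$. One step contributes at most $n$ to $\mathbf w_{I,J}$. Hence $\mathbf w_{I,J}(k_0:k_1)\ge M'$ implies $a_{I,J}(k_0:k_1-T)\ge M$, and so $\mathbf w_{J,I}(k_0:k_1)\ge\eta$. Split any window into consecutive pieces with $\mathbf w_{I,J}\in[M',M'+n)$ and a remainder with $\mathbf w_{I,J}<M'$. This gives $\mathbf w_{I,J}\le\eta^{-1}(M'+n)\mathbf w_{J,I}+M'$. ∎

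#### 4.4.2. Uniformly positive weights

**Corollary 2.** *Suppose that $w_{ij}(k,s)\in\{0\}\cup[\eta,1]$ with $\eta>0$. The weights are balanced if and only if finitely many directed paths cover all arcs of the space-time graph.*

*Proof.* A path leaves $S$ at most once more often than it enters $S$, and at most $\operatorname{In}(S)/\eta$ arcs enter $S$. So a cover by $r$ paths gives $\operatorname{Out}(S)\le r(\operatorname{In}(S)/\eta+1)$.

Conversely, write $e\prec e'$ if some path traverses the arc $e$ before the arc $e'$. Given a finite antichain $A$, let $S$ consist of the tails of its arcs and all events from which these tails can be reached. No arc enters $S$ and every arc of $A$ leaves it, so $\eta|A|\le\beta$. By the theorem of Dilworth (1950), a partially ordered set whose antichains have at most $r$ elements is a union of $r$ chains. Each chain lies on a directed path. ∎

#### 4.4.3. Comparable weights

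Multiplying the weights by factors in $[\Gamma^{-1},\Gamma]$ preserves balance and the family of almost closed sets. Theorem 2 therefore gives the following.

**Corollary 3.** *Let two RAIs of the form (2) have weights satisfying $\Gamma^{-1}p\le p'\le\Gamma p$ for some $\Gamma\ge1$. If one is convergent, or establishes consensus, then so does the other.*

For equations this invariance of consensus fails. Take three agents, of which the third never moves. Round $m=1,2,\dots$ consists of

- one step $x_2\leftarrow(x_2+x_3)/2$;
- $T_m=\lceil\log_2m\rceil$ steps $x_2\leftarrow(1-a)x_2+ax_1$;
- one step $x_1\leftarrow(x_1+x_2)/2$.

Starting from $(1,1,0)$, we always have $0\le x_2\le x_1$. Round $m$ multiplies $x_1$ by $1-\theta_m(1-a)^{T_m}$ with $\theta_m\in[\frac14,\frac12]$. For $a=\frac12$ this solution tends to zero, so by linearity and monotonicity every solution reaches consensus. For $a=\frac34$, the value $x_1$ has a positive limit.

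#### 4.4.4. The size of the constant in (8)

Exponential dependence on $\beta\ln C$ cannot be avoided. Let $n\ge2$ and $C\ge2$. Take the constant tridiagonal stochastic matrix with $w_{i,i-1}=1/4$ and $w_{i,i+1}=1/(4C)$, and let $\tau=0$.

Put $f=1/4$ on the space-time arcs between different agents and $f=1$ on the other arcs. Then $p\le f\le Cp$. Under $f$, each non-initial event sends as much as it receives, and each initial event sends at most $3/2$. Summing over $S$ gives (7) with $\beta=3n/2$.

Now let $x(0)=\mathbf 1$, let $x_n(k)=0$ for $k\ge1$, and let the other agents obey the equations. Then $x(k)\in[0,1]^n$ and $x(k)\to0$. The stationary vector of $W$ satisfies $\pi_{i+1}=\pi_i/C$, and $\pi^\top x(k)-\pi^\top x(k+1)=\pi_n\Delta_n(k)$. Hence
$$\operatorname{Var}(x)\ge\sum_k\Delta_n(k)=1/\pi_n\ge C^{2\beta/3-1}.$$

## 5. Applications

### 5.1. The class $\mathcal P^*$ without strong aperiodicity

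The next theorem removes the assumption on the diagonal from the characterization in Theorem B.

**Theorem 4.** *A sequence of stochastic matrices $W(k)$ is of class $\mathcal P^*$ if and only if no $W(k)$ has a zero column and, for some $C,\beta$,*
$$\sum_{k\ge0}\ \sum_{i\notin S_{k+1},\,j\in S_k}w_{ij}(k)\le C\sum_{k\ge0}\ \sum_{i\in S_{k+1},\,j\notin S_k}w_{ij}(k)+\beta$$
*for every eventually empty sequence of sets $S_k\subseteq[1:n]$.*

*Proof.* The displayed inequality is (7) for the RAI (1). Suppose the sequence is of class $\mathcal P^*$. A zero column would force some $\pi_j(k)$ to vanish. For a bounded solution, the non-negative numbers
$$\pi(k+1)^\top\Delta(k)=\pi(k)^\top x(k)-\pi(k+1)^\top x(k+1)$$
are summable. So $\Delta(k)\to0$, and Theorem 1 gives balance.

Conversely, assume balance and put $\Phi(T,k)=W(T-1)\cdots W(k)$, with $\Phi(k,k)$ the identity. By diagonal extraction, there is a sequence of instants $T\to\infty$ along which $\pi(k)^\top=\lim n^{-1}\mathbf 1^\top\Phi(T,k)$ exists for every $k$. These vectors are stochastic and satisfy $\pi(k+1)^\top W(k)=\pi(k)^\top$.

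Suppose that $\liminf_k\min_j\pi_j(k)=0$. We can then choose indices $j_l$ and instants $0<k_1<T_1<k_2<T_2<\cdots$ such that $n\pi_{j_l}(k_l)<2^{-l}$ and $\Phi(T_l,k_l)\mathbf e_{j_l}\le2^{-l}\mathbf 1$. The last bound persists at all times after $T_l$. Therefore
$$x(k)=-\sum_{l:\,k_l\le k}\Phi(k,k_l)\mathbf e_{j_l}$$
solves (1), has entries in $[-2,0]$, and has $\Delta_{j_l}(k_l-1)=1$. This contradicts Theorem 1.

So $\pi(k)$ is uniformly positive for large $k$. As no column vanishes, positivity propagates back to the finitely many earlier instants. ∎

### 5.2. Delay thresholds for diminishing gains

Consider (3) under Assumption 1. Fix a strongly connected graph without self-arcs on $n\ge2$ nodes, and let $\alpha\in[0,1]$. Suppose that $0<c_1\le(k+1)^\alpha w_{ij}(k)\le c_2$ on its arcs and that the other off-diagonal weights vanish.

**Corollary 4.** *For $\alpha<1$, this RAI establishes consensus if $d_{ij}(k)=O(k^\alpha)$ on every arc. It is not convergent if $d_{ij}(k)/k^\alpha\to\infty$ on some arc.*

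*For $\alpha=1$, it establishes consensus if $\limsup_kd_{ij}(k)/k<1$ on every arc. It is not convergent if $d_{ij}(k)/k\to1$ on some arc.*

*Proof.* Condition (6) holds and $\mathcal G_p$ is strongly connected. By Theorem 3, convergence and consensus are both equivalent to
$$\sup_t\sum_{k:\ k-d_{ij}(k)\le t\le k}(k+1)^{-\alpha}<\infty\qquad\text{for every arc}.$$
Under the stated upper bounds, the index $k$ lies in $[t,t+O(t^\alpha)]$, so the sums are bounded. In the other cases, for every $M$ and all large $t$, the sum includes all integers $k\in[t,t+Mt^\alpha]$. Its lower limit is then at least $M$ if $\alpha<1$, and at least $\ln(1+M)$ if $\alpha=1$. ∎

### 5.3. Polarization with unbounded delays

Consider the delayed discrete-time Altafini model
$$z_i(k+1)=\sum_ja_{ij}(k)z_j(k-d_{ij}(k)),$$
where $a_{ii}(k)\ge\eta>0$, $d_{ii}(k)=0$, and the matrices $W(k)=(|a_{ij}(k)|)$ are stochastic. The next result extends Theorem 7 of Proskurnikov et al. (2020) and follows their reduction to an RAI.

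**Theorem 5.** *If (6) and (9) hold, then every $z_i(k)$ has a finite limit. If $\mathcal G_p$ is also strongly connected, the limits have a common modulus $M$. If moreover $M>0$, their signs $\sigma_i$ satisfy $\sum_k(-\sigma_i\sigma_ja_{ij}(k))^+<\infty$ for all $i,j$.*

*Proof.* The moduli $x_i=|z_i|$ form a bounded solution of (3). By Theorem 3 they converge, their residuals are summable, and their limits agree if $\mathcal G_p$ is strongly connected.

If a term $b=a_{ij}(k)z_j(k-d_{ij}(k))$ has the sign opposite to that of $z_i(k+1)$, then $\Delta_i(k)\ge2|b|$. Taking $j=i$ shows that $z_i$ changes sign finitely often when $\bar x_i>0$. Hence every $z_i$ converges.

For the last claim, choose $t\ge0$ with $\sigma_jz_j(s)\ge M/2$ for all $j$ and all $s>t$. If $k-d_{ij}(k)>t$, then $M(-\sigma_i\sigma_ja_{ij}(k))^+\le\Delta_i(k)$. The other instants $k\ge t$ contribute at most $L(t)$ to the sum. ∎

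## 6. Proofs of the technical results

### 6.1. Preliminary results

We first turn the cut condition into a flow, in the manner of the feasibility theorem of Gale (1957). For a function $f$ on the arcs inside $V_T$, put
$$\operatorname{div}f(v)=\sum_{z\in V_T}f(z,v)-\sum_{u\in V_T}f(v,u).$$

**Lemma 1.** *If the weights are $(C,\beta)$-balanced, then for each $T$ there is $f$ on the arcs inside $V_T$ with $p\le f\le Cp$ and $\sum_{v\in V_T}(\operatorname{div}f(v))^+\le\beta$.*

*Proof.* We have
$$\sum_v(\operatorname{div}f(v))^+=\max_{\xi\in[0,1]^{V_T}}\ \sum_{v,u}f(v,u)\big(\xi(u)-\xi(v)\big).$$
The expression is bilinear on a product of compact boxes. By the minimax theorem, it suffices to bound its minimum over $f$ for each fixed $\xi$. That minimum is
$$\sum_{v,u\in V_T}p(v,u)\big[(\xi(u)-\xi(v))^+-C(\xi(v)-\xi(u))^+\big].$$
With $S^\theta=\{v\in V_T:\xi(v)>\theta\}$, it equals
$$\int_0^1\big[p(V_T\setminus S^\theta,S^\theta)-C\,p(S^\theta,V_T\setminus S^\theta)\big]\,d\theta.$$
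Every arc entering $S^\theta$ has its tail in $V_T$. So the integrand is at most $\operatorname{Out}(S^\theta)-C\operatorname{In}(S^\theta)\le\beta$. ∎

The flow $f$ matches the true weights only up to the factor $C$, so we need a Lyapunov functional that tolerates this mismatch. For a finitely supported non-negative measure $\mu$ on $[0,1]$, with total mass $|\mu|$, define
$$\Psi(\mu)=\int_0^1\Big(1-e^{-\lambda\mu((\theta,1])}\Big)d\theta,\qquad\lambda=4\ln(4C).$$
This functional is modeled on the geometrically weighted sums of sorted values in Hendrickx and Tsitsiklis (2013), with ranks replaced by masses. It is non-decreasing in $\mu$, and adding mass $\varepsilon$ raises it by at most $\lambda\varepsilon$. We write $\delta_a$ for the unit mass at $a$.

**Lemma 2.** *Let $p_1,\dots,p_r\ge0$ sum to $1$, let $p_l\le f_l\le Cp_l$, and put $q=\sum_lf_l$. Let $a_1,\dots,a_r,y\in[0,1]$ satisfy $y\le\sum_lp_la_l$. Then, for every finitely supported non-negative measure $\nu$ on $[0,1]$,*
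$$\Psi\Big(\nu+\sum_lf_l\delta_{a_l}\Big)-\Psi(\nu+q\delta_y)\ge\frac{e^{-\lambda|\nu|}}{8}\sum_lp_l|a_l-y|.$$

*Proof.* **Step 1.** Put
$$G(\theta)=\nu((\theta,1]),\qquad F(\theta)=\sum_{a_l>\theta}f_l,\qquad Q(\theta)=\sum_{a_l>\theta}p_l,\qquad P=1-Q.$$
Then $F\ge Q$ and $0\le q-F\le CP$. The left-hand side of the claimed inequality equals
$$D=\int_y^1e^{-\lambda G}(1-e^{-\lambda F})\,d\theta-\int_0^ye^{-\lambda G}(e^{-\lambda F}-e^{-\lambda q})\,d\theta.$$
Both integrands are non-negative, and $G$ is non-increasing. With $\gamma=e^{-\lambda G(y)}\ge e^{-\lambda|\nu|}$, we obtain
$$D\ge\gamma\Big[\int_y^1(1-e^{-\lambda F})\,d\theta-\int_0^y(e^{-\lambda F}-e^{-\lambda q})\,d\theta\Big].\tag{10}$$

**Step 2.** Since $y\le\sum_lp_la_l$, the number $Q_0=\sum_{a_l\ge y}p_l$ lies in $(0,1]$. Let $\kappa=(1-e^{-\lambda Q_0})/Q_0$. Concavity of $1-e^{-t}$, the inequality $1-e^{-t}\ge te^{-t}$, and $\lambda>4$ give
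$$\kappa\ge1-e^{-\lambda}\ge\tfrac34,\qquad\kappa\ge\lambda e^{-\lambda Q_0}.$$
For $\theta>y$ we have $Q\le Q_0$, so concavity gives $1-e^{-\lambda F}\ge1-e^{-\lambda Q}\ge\kappa Q$.

For $\theta<y$ we have $Q\ge Q_0$, and we claim that
$$e^{-\lambda F}-e^{-\lambda q}=e^{-\lambda F}\big(1-e^{-\lambda(q-F)}\big)\le e^{-\lambda Q}\min(1,\lambda CP)\le\tfrac12\kappa P.$$
Only the last inequality needs proof.

- If $P\le\frac12$, then $Q\ge\frac12$, and $\lambda Ce^{-\lambda/2}=\ln(4C)/(4C)\le1/e<3/8\le\kappa/2$.
- If $P>\frac12$, then $e^{-\lambda Q}\le2Pe^{-\lambda Q_0}\le2P\kappa/\lambda\le\kappa P/2$.

**Step 3.** Put
$$A^+=\int_y^1Q\,d\theta=\sum_lp_l(a_l-y)^+,\qquad A^-=\int_0^yP\,d\theta=\sum_lp_l(y-a_l)^+.$$
The hypothesis on $y$ says that $A^-\le A^+$. By (10) and Step 2,
$$D\ge\gamma\kappa\big(A^+-\tfrac12A^-\big)\ge\tfrac14\gamma\kappa\,(A^++A^-)\ge\tfrac18\gamma\,(A^++A^-).\qquad∎$$

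The last lemma gives necessity. It uses a compactification by hitting probabilities, as in Martin boundary theory.

**Lemma 3.** *If the weights are not balanced, then there are a solution with values in $[-1,0]$ and an agent $i$ such that $x_i(k)$ has no limit and $\Delta_i(k)\not\to0$.*

*Proof.* **Step 1.** Consider the Markov chain on $V$ that jumps from $v$ to $u$ with probability $p(v,u)$ and stops at initial events. Time decreases at each jump, so no event is visited twice. Let $h_z(v)$ be the probability that the chain started at $z$ visits $v$, with $h_z(z)=1$. Let $H$ be the closure of $\{h_z:z\in V\}$ in the compact metrizable space $[0,1]^V$, and fix a metric on it.

For any $S$, the number of jumps from $S^c$ to $S$ exceeds the number of jumps from $S$ to $S^c$ by at most one. Taking expectations gives
$$\sum_{v\notin S}h_z(v)p(v,S)\le\sum_{v\in S}h_z(v)p(v,S^c)+1\le\operatorname{In}(S)+1.$$
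By Fatou's lemma,
$$\sum_{v\notin S}g(v)p(v,S)\le\operatorname{In}(S)+1\qquad\text{for all }g\in H.\tag{11}$$

**Step 2.** We claim that there are $g\in H$ and distinct events $z_m$ with $h_{z_m}\to g$ and $g(z_m)\to0$.

Suppose not. Then each $g\in H$ has an $\varepsilon_g\in(0,1)$ such that only finitely many $z$ satisfy both $\operatorname{dist}(h_z,g)<\varepsilon_g$ and $g(z)<\varepsilon_g$. Cover $H$ by finitely many open balls with centers $g$ and radii $\varepsilon_g$. For all but finitely many $z$, one of these centers has $g(z)\ge\varepsilon_g$. Add $h_z$ to the list of centers for each exceptional $z$.

We obtain $g_1,\dots,g_r\in H$ with $g_1+\dots+g_r\ge c>0$ on $V$. Summing (11) gives $c\operatorname{Out}(S)\le r(\operatorname{In}(S)+1)$. So the weights are balanced, a contradiction.

**Step 3.** Pass to a subsequence such that all $z_m$ belong to one agent $i$, their times are positive and increasing, and
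$$g(z_l)<2^{-l},\qquad h_{z_m}(z_l)<2^{-l}\quad\text{for all }l<m.$$
The terms can be chosen one at a time, because $h_{z_m}(z)\to g(z)$ for each fixed $z$.

Let $U=\{z_2,z_4,\dots\}$, and let $-x(v)$ be the probability that the chain started at $v$ visits $U$. At non-initial events outside $U$, (2) holds with equality. For every $m$, a union bound gives
$$\sum_up(z_m,u)x(u)\ge-\sum_{l<m,\ l\text{ even}}h_{z_m}(z_l)\ge-\tfrac13.$$
For even $m$ we have $x(z_m)=-1$, so (2) holds at $z_m$ with residual at least $2/3$. For odd $m$ we have $x(z_m)\ge-1/3$. ∎

### 6.2. Proof of Theorem 1

Proposition 1 gives 2⇒3, and Lemma 3 gives 3⇒1. We now assume $(C,\beta)$-balance and prove (8), which gives 1⇒2. After an increasing affine change of values, it suffices to show $\operatorname{Var}(x)\le12(4C)^{5\beta}$ for solutions with values in $[0,1]$.

Fix $T$ and take $f$ from Lemma 1. List the events of $V_T$ as $v_1,\dots,v_N$ in order of non-decreasing time. Define
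$$\mu_m=\sum_{a\le m<b}f(v_b,v_a)\,\delta_{x(v_a)},\qquad\nu_m=\sum_{a<m<b}f(v_b,v_a)\,\delta_{x(v_a)}.$$
Then $\mu_0=\mu_N=0$. All arcs point forward in the list, so
$$|\nu_m|\le|\mu_m|=\sum_{a\le m}\operatorname{div}f(v_a)\le\beta.$$
With $q_m=\sum_uf(v_m,u)$, we have
$$\mu_{m-1}=\nu_m+\sum_uf(v_m,u)\delta_{x(u)},\qquad\mu_m=\nu_m+\big(q_m+\operatorname{div}f(v_m)\big)\delta_{x(v_m)}.$$
The second identity gives $\Psi(\mu_m)\le\Psi(\nu_m+q_m\delta_{x(v_m)})+\lambda(\operatorname{div}f(v_m))^+$. For non-initial $v_m$, Lemma 2 with $y=x(v_m)$ then yields
$$\frac{e^{-\lambda\beta}}8\sum_up(v_m,u)|x(v_m)-x(u)|\le\Psi(\mu_{m-1})-\Psi(\mu_m)+\lambda(\operatorname{div}f(v_m))^+.$$
For initial $v_m$ this also holds, since the left-hand side is zero, $q_m=0$ and $\mu_{m-1}=\nu_m$.

Sum over $m$ and let $T\to\infty$. Using $t\le(4/e)e^{t/4}$, we obtain
$$\operatorname{Var}(x)\le8\lambda\beta e^{\lambda\beta}\le\frac{32}{e}\,e^{5\lambda\beta/4}\le12\,(4C)^{5\beta}.$$

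Finally, let $x$ be any solution with $x_i(k)\ge c$ for all $k$. Replacing $x$ by $\max(x,c)$ leaves $x_i$ unchanged and does not decrease $\Delta_i$. Hence $\sum_k\Delta_i(k)\le\operatorname{Var}(\max(x,c))<\infty$. ∎

### 6.3. Proof of Theorem 2

**Step 1: from solutions to sets.** Let the weights be balanced and let $x$ be a solution. Apply Theorem 1 and (4) to $\max(x,c)$ for every integer $c$. It follows that $\{x>\theta\}$ is almost closed for almost every $\theta\in\mathbb R$. Such levels play the role of the barriers in Sonin's theory.

**Step 2: from sets to solutions.** Let $S$ be almost closed. The sequence $b(t)=p(S\cap V_t,S^c)$ is non-decreasing and has a finite limit. For an event $v$ with time $t$, put
$$x^S(v)=\mathbb 1_S(v)-b(t).$$
If $t\ge1$, then $\sum_up(v,u)x^S(u)\ge p(v,S)-b(t-1)$. For $v\notin S$ this is at least $-b(t)$. For $v\in S$ it equals $1-p(v,S^c)-b(t-1)\ge1-b(t)$.

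So $x^S$ is a solution. It converges if and only if $S$ settles. If $S$ settles at $I$, the limits of $x^S$ on $I$ exceed those outside $I$ by $1$.

**Step 3: conclusion.** If the RAI is convergent, Lemma 3 gives balance, and Step 2 shows that almost closed sets settle. Conversely, assume both conditions. If $\liminf_kx_i(k)<\limsup_kx_i(k)$, Step 1 provides a level $\theta$ strictly between these values for which $\{x>\theta\}$ is almost closed. This set does not settle, a contradiction. Statement 1 follows.

If a solution of a convergent RAI has $\bar x_i>\bar x_j$, Step 1 provides an almost closed set $\{x>\theta\}$ with $\bar x_j<\theta<\bar x_i$. It settles at a set containing $i$ but not $j$. Step 2 gives the converse, which proves statement 2.

A set settles at $\emptyset$ or at $[1:n]$ exactly when it is finite or has a finite complement. Statement 3 therefore follows from statements 1 and 2. ∎

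### 6.4. Proof of Theorem 3

**Step 1: almost closed sets settle.** Let $\operatorname{In}(S)<\infty$. Each pair $(i,t)$ with $t\ge0$ and $i\in S_{t+1}\setminus S_t$ contributes at least $\eta$ to $\operatorname{In}(S)$. Each agent leaves the sections at most once more often than it joins them. Hence
$$\#\{t\ge0:S_{t+1}\ne S_t\}\le n+2\operatorname{In}(S)/\eta,\tag{12}$$
and $S$ settles. By Theorem 2, convergence is equivalent to balance.

**Step 2: balance implies (6) and (9).** No arc enters $V_t$, so (7) gives $L(t)\le\beta$. Given a cut $(I,J)$, take $S=I\times[k_0+1:k_1+1]$. The arcs leaving $V_{k_0}$ have total weight at most $\beta$. Setting them aside gives
$$\operatorname{In}(S)\le\mathbf w_{I,J}(k_0:k_1)+\beta,\qquad\mathbf w_{J,I}(k_0:k_1)\le\operatorname{Out}(S)+\beta.$$
Thus (6) holds with $C_0=C$ and $\beta_0=(C+2)\beta$.

**Step 3: (6) and (9) imply balance.** Let $B=\sup_tL(t)$ and let $S$ be finite. Let $0=t_1<\dots<t_N$ list the instant $0$ and the instants counted in (12), and put $t_{N+1}=\infty$. On the $r$th *block* of times, $t_r<k\le t_{r+1}$, the section $S_k$ is a constant set $I_r$. Note that $I_N=\emptyset$.

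Every arc has its head in one block. The arcs with head in block $r$ and tail in $V_{t_r}$ have total weight at most $B$. The other arcs with head in block $r$ lie inside that block. Let $\operatorname{In}_r$ and $\operatorname{Out}_r$ be the weights of those among them that enter and leave $S$.

If $I_r$ is empty or equals $[1:n]$, then $\operatorname{Out}_r=0$. Otherwise $r<N$, and with $J_r=I_r^c$ we have
$$\operatorname{Out}_r\le\mathbf w_{J_r,I_r}(t_r:t_{r+1}-1)\le C_0\,\mathbf w_{I_r,J_r}(t_r:t_{r+1}-1)+\beta_0\le C_0(\operatorname{In}_r+B)+\beta_0.$$
Summing over the blocks gives
$$\operatorname{Out}(S)\le C_0\operatorname{In}(S)+N\big((C_0+1)B+\beta_0\big).$$
By (12), $N\le1+n+2\operatorname{In}(S)/\eta$, and (7) follows.

**Step 4: the limits.** Assume (6) and (9). Suppose a persistent arc $j\to i$ joins different strong components. Then a persistent arc enters the set of agents reachable from $i$, and none leaves it. This contradicts (6) as $k_1\to\infty$.

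Now let $S_k=I$ for all $k>t$, where $t\ge0$. The arcs with tails in $V_t$ have total weight at most $nt+B$. Any other arc enters $S$ exactly when it goes from an agent outside $I$ to an agent in $I$. So $S$ is almost closed if and only if no persistent arc enters $I$, that is, if and only if $I$ is a union of strong components. Theorem 2 now gives statement 1 and the consensus criterion.

Finally, let $x_i\ge c$. Theorem 1 gives $\sum_k\Delta_i(k)<\infty$, and
$$\eta\sum_{k\ge0}|x_i(k+1)-x_i(k)|\le\operatorname{Var}(\max(x,c))<\infty.$$
This proves statement 2. ∎

## 7. Conclusions and perspectives

For finitely many agents in discrete time, the cuts of the space-time graph determine whether an RAI is convergent and whether it establishes consensus. Under self-influence, convergence splits into a condition on the weights, approximate reciprocity, and a condition on their timing, bounded load.

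Without self-influence, our criterion ranges over all finite sets of events. Simpler tests for special classes of weights, like the one in Corollary 2, would be useful. The exact exponent in (8) is also open, since Section 4.4.4 determines it only up to a constant factor. For averaging *equations* our conditions are sufficient but not necessary. The example in Section 4.4.3 shows that an exact consensus criterion for equations cannot be invariant under bounded multiplicative changes of the weights.
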